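# No Inertial Sequence in [−1, 1] Improves the Rate Exponent of the Constant-Step Proximal Point Algorithm for Monotone Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the proximal point algorithm with a constant step size and one inertial term, whose parameter may vary in $[-1,1]$ and change sign at any iteration. For every large $N$ and every prescribed sequence of such parameters, we construct a monotone Lipschitz equilibrium problem, of dimension polynomial in $N$, on which each of the first $N$ residuals is at least $cR/(\sqrt N\log^6N)$. Here $R$ is the initial distance to the solution and $c>0$ is an absolute constant. The algorithm without inertia achieves $R/\sqrt N$, so the exponent $1/2$ cannot be improved. A similar bound holds for adaptively chosen parameters, provided that the iterates remain polynomially bounded. The obstruction is nonlinear: we also give a sign-changing sequence in $[-1,1]$ that improves the exponent of the smallest residual on all solvable unconstrained affine monotone problems.

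**Keywords** Equilibrium problems · Proximal point algorithms · Inertial technique · Negative inertia · Lower bounds

**Mathematics Subject Classification** 90C33 · 90C60 · 47H05 · 68Q25

## 1 Introduction

Let $K\subseteq\mathbb R^n$ be closed and convex, and let $f:\mathbb R^n\times\mathbb R^n\to\mathbb R$ be a bifunction. The equilibrium problem asks for $\bar x\in K$ with

$$f(\bar x,y)\ge0,\quad\forall\,y\in K.\tag{1}$$

We write $S$ for its solution set. Variational inequalities, saddle point problems and Nash games all take this form (Blum and Oettli 1994).

Two proximal maps with step size $\beta>0$ are used to solve (1). The resolvent $J_\beta$ (Moudafi 1999) sends $y$ to the point $x\in K$ satisfying

$$f(x,z)+\tfrac1\beta\langle x-y,z-x\rangle\ge0,\quad\forall\,z\in K.\tag{2}$$

For monotone $f$, under the usual convexity and continuity conditions, $J_\beta$ is firmly nonexpansive (Combettes and Hirstoaga 2005). The second map, applied to quasi-convex problems by Iusem and Lara (2022), is

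$$P_\beta(y)=\arg\min_{x\in K}\Big\{f(y,x)+\tfrac1{2\beta}\|x-y\|^2\Big\}.\tag{3}$$

If a firmly nonexpansive map $T$ is iterated from distance $R$ to a fixed point, the $N$th residual $\|Ty-y\|$ is at most $R/\sqrt N$ (Brézis and Lions 1978). Gu and Yang (2020) found the exact constant. Inertial extrapolation, introduced for monotone operators by Alvarez and Attouch (2001), is widely used in the hope of converging faster. For convex minimization it does improve the rate (Güler 1992). For monotone problems, Kim (2021) observed that the inertial variants had no accelerated guarantee, and obtained the bound $R/N$ by adding a correction term. Anchoring gives the same order (Lieder 2021), which is optimal (Park and Ryu 2022).

Izuchukwu, Ogwo and Shehu (2024) proposed to take the inertial parameter in $(-1,1)$ instead of $[0,1)$. For the map (3), constant parameters in $(-1,1/3)$ and a class of strongly quasi-convex pseudo-monotone problems, they obtained convergence and the order $N^{-1/2}$ for the smallest residual. A negative parameter performed best in their experiments. We ask whether the enlarged range, used with complete freedom, can improve the order of convergence on monotone problems.

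## 2 Motivation

The limitations of inertia are usually demonstrated on linear maps, with constant or specified parameters (Kim 2021; Maulén et al. 2024; Cortild and Peypouquet 2024). The standard example is $Ty=\zeta y$ on $\mathbb C=\mathbb R^2$, where $\zeta=1/(1+\mathrm i\omega)$ and $\omega$ is real. With inertial parameters $\theta_k$, the iterates are $p_k(\zeta)x_0$, where

$$p_{-1}=p_0=1,\qquad p_k=\zeta\big((1+\theta_k)p_{k-1}-\theta_kp_{k-2}\big).$$

This example settles the case of parameters of one sign. For $s$ in the open first quadrant, the ratios $r_k=p_k(s^2)/(s\,p_{k-1}(s^2))$ satisfy $r_1=s$ and $r_k=(1+\theta_k)s-\theta_k/r_{k-1}$. They stay in the open upper half-plane if all $\theta_k\in[0,1]$, and in the open right half-plane if all $\theta_k\in[-1,0]$. In both cases $p_k$ has only real zeros. Since $p_k(1)=1$ and $|\zeta-u|\ge|\zeta||1-u|$ for real $u$, we get $|p_k(\zeta)|\ge|\zeta|^k$.

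The argument breaks down when signs are mixed. Moreover, irregular parameter sequences are known to accelerate gradient descent (Altschuler and Parrilo 2023), and negative parameters help in min-max problems (Shugart and Altschuler 2025; Shugart et al. 2026). We will show that mixed signs do accelerate the algorithm on affine problems, so a lower bound needs a nonlinear construction. The closest result of this kind that we know is the non-acceleration of the heavy-ball method with constant parameters in smooth strongly convex minimization (Goujaud et al. 2023).

**Our Contribution** All results concern a constant step size, one inertial term with parameters in $[-1,1]$, and no relaxation.

- For every prescribed sequence and every large $N$, some monotone problem keeps all of the first $N$ residuals above $cR/(\sqrt N\log^6N)$ (Theorem 4.12). The sequence need not be monotone, periodic or stable.
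- For every large $N$ and every $Q\ge N$, a single problem gives the bound $cR/(\sqrt N\log^2Q)$ for all runs that stay within distance $QR$ of the solution (Theorem 4.8). This covers adaptive and randomized rules.
- One sequence with values in $\{-\frac12,0,1\}$ gives a smallest residual $O(RN^{-1/2-\sigma})$, with $\sigma>0$, for every affine firmly nonexpansive map that has a fixed point (Theorem 5.1).

The lower bounds hold for both (2) and (3). Their proof has three parts. First, a sequence that damps a slow rotation quickly must greatly amplify some perturbation inserted during the run. Second, a monotone problem can generate that perturbation itself. Third, the problem can record the amplified perturbation in such a way that later iterations do not erase it.

**Outline** Section 3 collects preliminaries. Section 4 presents the algorithm and the lower bounds. Section 5 treats affine problems, and Section 6 concludes.

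## 3 Preliminaries

We identify $\mathbb C^n$ with the Euclidean space $\mathbb R^{2n}$. The letters $c,C$ denote positive absolute constants that may change from line to line. Constants in $O(\cdot)$ are also absolute.

**Definition 3.1** A map $T:\mathbb R^n\to\mathbb R^n$ is *firmly nonexpansive* if $2T-I$ is nonexpansive. We call $T$ *regular* if $2T-I$ has a Lipschitz constant smaller than one.

A regular map is a contraction and has a unique fixed point $\bar x$. The next lemma reduces our task to constructing regular maps.

**Lemma 3.2** *Let $T$ be regular, $\beta>0$ and $K=\mathbb R^n$.*

(i) *$T=J_\beta$ for a bifunction $f(x,y)=\langle Ax,y-x\rangle$ with $A$ Lipschitz and strongly monotone.*

(ii) *$T=P_\beta$ for a continuous bifunction $f$ that is monotone, meaning $f(x,y)+f(y,x)\le0$, is strongly convex in its second argument, and satisfies*

$$f(x,z)-f(x,y)-f(y,z)\le\tfrac1\beta\big(\|x-y\|^2+\|y-z\|^2\big).\tag{4}$$

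*In both cases $S=\{\bar x\}$.*

*Proof* Let $2T-I$ be $(1-\epsilon)$-Lipschitz, with $0<\epsilon\le1$. Then $T$ and $I-T$ are nonexpansive and $\frac\epsilon2$-strongly monotone. In particular, $T$ has a Lipschitz inverse on $\mathbb R^n$.

For (i), take $A=(T^{-1}-I)/\beta$. It is strongly monotone because

$$\langle Ty-Ty',(I-T)y-(I-T)y'\rangle\ge\tfrac\epsilon4\|y-y'\|^2\ge\tfrac\epsilon4\|Ty-Ty'\|^2,$$

and (2) reads $y=x+\beta Ax$.

For (ii), put $\gamma=\epsilon/(2\beta)$, $F=(\gamma+1/\beta)(I-T)$ and

$$f(x,y)=\langle Fx,y-x\rangle+\tfrac\gamma2\|y-x\|^2.$$

Then $P_\beta=T$, and $f$ is monotone because $F$ is $\gamma$-strongly monotone. The left side of (4) equals $\langle Fx-Fy+\gamma(y-x),z-y\rangle$, which is at most $\frac2\beta\|x-y\|\|y-z\|$.

In the two cases $S$ is the zero set of $A$ and of $F$, respectively. □

**Lemma 3.3** *The following classical facts hold (see Koosis 1988 for (i) and (ii), and von Neumann 1951 for (iii)).*

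(i) *Let $g$ be holomorphic in the upper half-plane, continuous on its closure and of polynomial growth. Suppose $\log|g|\le u$ on $\mathbb R$, where $u\ge0$ is continuous and of logarithmic growth. Then*

$$\log|g(s)|\le\frac1\pi\int_{\mathbb R}\frac{\operatorname{Im}s}{|s-r|^2}\,u(r)\,dr,\qquad\operatorname{Im}s>0.$$

(ii) *If $g$ is holomorphic near the disc $|a-a_1|\le2r$, bounded by $M$ on it, and $g(a_1)\ne0$, then $g$ has at most $\log_2(M/|g(a_1)|)$ zeros in $|a-a_1|\le r$.*

(iii) *If a matrix $U$ has spectral norm at most one, then $\|p(U)\|\le\max_{|z|=1}|p(z)|$ for every polynomial $p$.*

## 4 Main Results

We study the following algorithm, in which $T$ is $J_\beta$ or $P_\beta$.

**Algorithm 1** Proximal Point Algorithm with Variable Inertia

1: Choose $x_0\in\mathbb R^n$. Set $x_{-1}=x_0$ and $k=1$.

2: Choose $\theta_k\in[-1,1]$ and compute

$$y_k=x_{k-1}+\theta_k(x_{k-1}-x_{k-2}),\qquad x_k=Ty_k.\tag{5}$$

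3: Increase $k$ by one and return to Step 2.

The residual at step $k$ is $\|x_k-y_k\|$.

**Remark 4.1** With $T=P_\beta$ and constant $\theta_k$, this is the algorithm of Izuchukwu et al. (2024), started from equal points and with the index of $y$ shifted by one. The bifunctions in Lemma 3.2(ii) satisfy their assumptions (A1)–(A5). We do not impose their assumption (A6), which requires the modulus of strong quasi-convexity to dominate the Lipschitz-type constant, or their step size restrictions. The moduli of our examples are very small.

Throughout this section, $N$ exceeds a suitable absolute constant and $\lambda_k=1-|\theta_k|$. Scalar sequences are indexed by $1,\dots,N$, extended by zero to $k\le0$, and given the maximum norm. Put

$$(EX)_k=(1+\theta_k)X_{k-1}-\theta_kX_{k-2}.$$

For $\zeta\in\mathbb C$, let $R_\zeta\phi$ be the solution $X$ of the recurrence $X=\zeta EX+\phi$.

For a given time $t\le N$, we have

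$$(R_1\phi)_t=\sum_{k\le t}b_k\phi_k,\qquad b_t=1,\quad b_k=1+\theta_{k+1}b_{k+1}\quad(k<t).\tag{6}$$

The weights $b_k$ depend on $t$ and satisfy $|b_k|\le N$. Thus $\|R_1\|\le N^2$, and clearly $\|E\|\le3$. From the identities $R_\zeta=R_1-(1-\zeta)R_1ER_\zeta$ and $R_\zeta=I+\zeta ER_\zeta$, we obtain for $0<\mu\le N^{-8}$

$$\|R_{1-\mu/2}\|\le2N^2,\qquad\|R_{1-\mu/2}-R_1\|\le3\mu N^4,\qquad\|ER_{\mu/2}-E\|\le9\mu.\tag{7}$$

Let $m=R_1\mathbf 1$ and $d_k=m_k-m_{k-1}$. Then $d_0=0$, $d_k=1+\theta_kd_{k-1}$ and $|d_k|\le N$. The quantity $\tau_k=m_k-\frac12d_k^2$ will serve as a clock, because

$$\tau_k-\tau_{k-1}=\tfrac12+\tfrac12(1-\theta_k^2)d_{k-1}^2\ge\tfrac12.\tag{8}$$

Finally, suppose that $(1+\kappa^2)X_k=X_{k-1}+\theta_kv_{k-1}$, where $v_k=X_k-X_{k-1}$. Direct multiplication gives

$$(1\pm\mathrm i\kappa)(\kappa X_k\pm\mathrm iv_k)=\kappa X_{k-1}\pm\mathrm i\theta_kv_{k-1}.\tag{9}$$

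This identity is a discrete form of the link between damped waves and persistent random walks (Kac 1974).

### 4.1 Analysis of the Scalar Recurrence

Let $\mathbb D=\{\zeta:|2\zeta-1|\le1\}$. For $j<k$, put

$$V_{jk}(\zeta)=X_{k-1}-X_{k-2},\qquad\text{where }X=R_\zeta\mathbf 1_{\{j\}}.$$

This is a real polynomial of degree less than $N$. It measures the effect of a unit perturbation inserted at step $j$.

**Lemma 4.2** *Let $\ell=k-1-j\ge1$ and $\sum_{j<h<k}\lambda_h\le1/100$. Let the signs $\varepsilon_j,\dots,\varepsilon_{k-1}\in\{\pm1\}$ satisfy $\varepsilon_h=\varepsilon_{h-1}\operatorname{sign}\theta_h$. If $Q\ge N$ and $|V_{jk}|\le Q$ on $\mathbb D$, then*

$$\Big|\sum_{h=j}^{k-1}\varepsilon_h\Big|\le C\ell^{1/4}\log Q.$$

*Proof* We may assume $\varepsilon_j=1$. Denote the sum by $\Sigma$, and put

$$G(a)=\varepsilon_{k-1}(1+a)^{(\ell-1)/2}\,V_{jk}\big(1/(1+a)\big).$$

This function is holomorphic for $\operatorname{Re}a>-1$ and real for $a\ge0$.

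Let $a=\kappa^2$ with $\kappa\ge0$, and let $\psi=\arctan\kappa$. For $X=R_{1/(1+a)}\mathbf 1_{\{j\}}$, put $W_h=\kappa X_h+\mathrm i\varepsilon_hv_h$. Then $W_j=\mathrm i\sqrt{1+a}\,e^{-\mathrm i\psi}$. By (9),

$$\sqrt{1+a}\,e^{\mathrm i\varepsilon_h\psi}W_h=W_{h-1}-\mathrm i\lambda_h\varepsilon_{h-1}v_{h-1},\qquad j<h<k.$$

Since $|v_{h-1}|\le|W_{h-1}|$, the right side is $W_{h-1}(1+e_h)$ with $|e_h|\le\lambda_h$. Multiplying these relations and taking imaginary parts, we find

$$|G(a)-\cos(\Sigma\arctan\sqrt a)|\le e^{1/100}-1<\tfrac12,\qquad a\ge0.\tag{10}$$

Thus $|G|\le2$ on $[0,\infty)$. On the imaginary axis, the hypothesis gives $|G(\mathrm i\omega)|\le Q(1+\omega^2)^{\ell/4}$.

Put $a_0=\ell^{-1/2}$ and apply Lemma 3.3(i) to $s\mapsto G(\sqrt s)$. If $|a-a_0|\le a_0/2$ and $\operatorname{Im}a>0$, then $s=a^2$ satisfies $\operatorname{Re}s\ge0$ and $\frac1{4\ell}\le|s|\le\frac9{4\ell}$. Hence

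$$\log|G(a)|\le\log Q+\frac{\ell|s|}{4\pi}\int_0^\infty\frac{\log(1+r)}{|s|^2+r^2}\,dr\le\log Q+C\log(2\ell)\le C\log Q.$$

By reflection, this holds on the whole disc $|a-a_0|\le a_0/2$.

On the real interval $|a-a_0|\le a_0/16$, the function $\arctan\sqrt a$ increases by at least $c\ell^{-1/4}$. By (10), this interval contains at least $c|\Sigma|\ell^{-1/4}-1$ points at which $G$ has alternating signs and modulus at least $1/2$. If it contains none, we are done. Otherwise let $a_1$ be one of them. Lemma 3.3(ii), with $r=a_0/8$, shows that $G$ has at most $C\log Q$ zeros in the interval. The assertion follows. □

**Definition 4.3** An index $j\ge3$ is an *entry* if $\theta_j\ge\frac12$ and $|d_{j-1}|\ge1$. An index $k\le t$ is an *exit for $t$* if $\theta_k\ge\frac12$ and $|b_k|\ge1$, with $b_k$ as in (6).

**Lemma 4.4** *Let $t\le N$ and $Q\ge N$. Suppose that $|V_{jk}|\le Q$ on $\mathbb D$ whenever $j$ is an entry and $k>j$ is an exit for $t$. Then*

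$$\Gamma:=t+\max_{k\le t}d_k^4+\sum_{k=1}^t\lambda_kd_{k-1}^4\le CN\log^4Q.\tag{11}$$

*Proof* Divide $\{0,\dots,t\}$, from left to right, into maximal intervals $I=[p,q]$ with $\sum_{p<h\le q}\lambda_h\le1/100$. On such an interval put

$$\pi_k=\prod_{p<h\le k}\theta_h,\qquad\varepsilon_k=\operatorname{sign}\pi_k,\qquad s_k=\sum_{p<h\le k}\varepsilon_h,\qquad B=\max_{k\in I}|s_k|.$$

The sequence $|\pi_k|$ is nonincreasing and lies in $[0.99,1]$. By Abel summation, the sums of $\pi_h$ and of $1/\pi_h$ over any subinterval of $(p,q]$ differ from the corresponding sum of $\varepsilon_h$ by at most $B/40$. The recurrences for $d$ and $b$ give

$$\frac{d_k}{\pi_k}=d_p+\sum_{p<h\le k}\frac1{\pi_h},\qquad\pi_kb_k-\pi_{k'}b_{k'}=\sum_{k\le h<k'}\pi_h.\tag{12}$$

We claim that $B\le C|I|^{1/4}\log Q$. We may assume $B\ge40$. We treat the case $\max s_k=B$, since the case $\min s_k=-B$ is symmetric. For $r=1,\dots,4$, let $k_r$ be the first index at which $s_k=r\lfloor B/4\rfloor$. At a first passage to a level at least two, the last two increments are positive. Hence $\theta_{k_r}\ge0.99$.

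Since $\lfloor B/4\rfloor-B/40\ge8$, the first identity in (12) shows that $k_1$ or $k_2$ is an entry. Call it $j$. The second identity shows that $k_3$ or $k_4$ is an exit for $t$. Call it $k$. Now $s_{k-1}-s_{j-1}\ge\lfloor B/4\rfloor$, so Lemma 4.2 proves the claim.

By (12), $|d_k|\le|\pi_k||d_p|+2B$ on $I$. If $q<t$, the maximality of $I$ also gives

$$|d_{q+1}|\le e^{-1/100}|d_p|+2B+1.$$

Start from $d_0=0$ and apply Minkowski's inequality to this geometric recursion over the successive intervals. We obtain

$$\sum_I\max_{k\in I}d_k^4\le C\sum_I|I|\log^4Q\le CN\log^4Q.$$

Finally, the sum of $\lambda_k$ over the indices $k\le t$ with $k-1\in I$ is less than $2$. This proves (11). □

**Proposition 4.5** *There is an absolute constant $c_0>0$ with the following property. Under the hypotheses of Lemma 4.4, let*

$$\omega=\frac{c_0}{\sqrt N\log^2Q},\qquad Ty=\frac y{1+\mathrm i\omega},\qquad x_0=1.$$

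*Then Algorithm 1 satisfies $|x_t-y_t|\ge\omega/2$.*

*Proof* Since $|x_t-y_t|=\omega|x_t|$, it suffices to show $|x_t|\ge1/2$. Put $\kappa=\sqrt{\mathrm i\omega}$, $\psi=\arctan\kappa$ and $\rho=|\psi|\Gamma^{1/4}$. By (11), $\rho$ is as small as we wish when $c_0$ is small.

We use a complex Prüfer angle, defined by

$$\varphi_0=0,\qquad\varphi_k=\psi+\arctan(\theta_k\tan\varphi_{k-1}).$$

For small complex $\varphi$ and $\theta\in[-1,1]$,

$$|\arctan(\theta\tan\varphi)-\theta\varphi|\le C_0(1-|\theta|)|\varphi|^3,$$

where $C_0$ is absolute. Indeed, the difference vanishes at $\theta=\pm1$, and its derivative in $\theta$ is $O(|\varphi|^3)$. Hence $e_k=\varphi_k-\psi d_k$ satisfies

$$|e_k|\le(1-\lambda_k)|e_{k-1}|+\lambda_kC_0|\varphi_{k-1}|^3.\tag{13}$$

For small $\rho$ with $8C_0\rho^2\le1$, induction gives $|e_k|\le\rho$ and $|\varphi_k|\le2\rho$ for $k\le t$.

By (9) and induction, $x_k=r_k\cos\varphi_k$ and $x_k-x_{k-1}=-\kappa r_k\sin\varphi_k$, where $r_0=1$ and

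$$r_k^2=r_{k-1}^2\,\frac{1-(1-\theta_k^2)\sin^2\varphi_{k-1}}{1+\mathrm i\omega}.$$

Therefore

$$\log|x_t|\ge-C\rho^2-Ct\omega^2-C\sum_{k=1}^t\lambda_k\big(|\operatorname{Re}\varphi_{k-1}^2|+|\varphi_{k-1}|^4\big).\tag{14}$$

Write $\|u\|_p=(\sum_{k=1}^t\lambda_k|u_{k-1}|^p)^{1/p}$. Raising (13) to the power $p\ge1$, using convexity and summing gives $\|e\|_p\le C_0\|\varphi^3\|_p$. For $p=4$ this yields $\|e\|_4\le\frac12\|\varphi\|_4$, so

$$\|\varphi\|_4\le2\|\psi d\|_4\le2\rho.$$

For $p=4/3$ it then yields $\|e\|_{4/3}\le8C_0\rho^3$.

Now $\varphi^2=\psi^2d^2+e(\varphi+\psi d)$ and $\psi^2=\mathrm i\omega+O(\omega^2)$. Also $\sum\lambda_kd_{k-1}^2\le\Gamma$ and $\omega^2\Gamma\le C\rho^4$. By Hölder's inequality, the last two terms of (14) are $O(\rho^4)$. Thus $|x_t|\ge1/2$ for small $c_0$. □

### 4.2 Lower Bound for Adaptive Inertial Parameters

Fix $0<\mu\le N^{-8}$. A *cascade* is a map $T$ on $\mathbb C^n$, with $n\le1/\mu$, whose coordinates are

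$$(Ty)^{(r)}=\zeta_ry^{(r)}+g_r(y^{(1)},\dots,y^{(r-1)}).$$

We require that $|2\zeta_r-1|\le1-\mu$, that $g_r$ be $\mu^2$-Lipschitz with $g_r(0)=0$, and that $\zeta_1=1-\mu/2$ and $g_1=0$. A cascade is always started at $x_0=(1,0,\dots,0)$.

The map $(g_r)_r$ has Lipschitz constant at most $\mu^{3/2}\le\mu/4$. So $2T-I$ is $(1-\mu/2)$-Lipschitz and $T0=0$. In particular,

$$\|y-Ty\|\ge\tfrac\mu4\|y\|.\tag{15}$$

Appending coordinates changes neither the existing coordinates of a run nor $\|x_0\|$.

**Definition 4.6** A scalar sequence $\phi$ is *$\Lambda$-readable* in a run of a cascade if $\phi_k=\Phi(y_k)$ for all $k$, for some $\Lambda$-Lipschitz function $\Phi$ with $\Phi(0)=0$. A set of indices is $\Lambda$-readable if its indicator is.

Every coordinate of $x_k=Ty_k$ is $1$-readable. Suppose $\phi$ is $\Lambda$-readable and $|2\zeta-1|\le1-\mu$. Append a coordinate with multiplier $\zeta$ and $g=\mu^2\Phi/\Lambda$. Its values in $x_k$ and $y_k$ are $\mu^2/\Lambda$ times $(R_\zeta\phi)_k$ and $(ER_\zeta\phi)_k$. Thus, at the cost of one coordinate,

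$$\phi\text{ is }\Lambda\text{-readable}\ \Longrightarrow\ R_\zeta\phi\text{ and }ER_\zeta\phi\text{ are }\Lambda\mu^{-2}\text{-readable}.\tag{16}$$

Let $Z=\{\frac12(1+(1-\mu)e^{2\pi\mathrm ir/N}):1\le r\le N\}$. Expanding in powers of $2\zeta-1$ and inverting the discrete Fourier transform gives

$$\max_{\mathbb D}|V|\le2N\max_Z|V|\quad\text{for every polynomial }V\text{ of degree less than }N.\tag{17}$$

**Lemma 4.7** *There is a cascade with $O(N^7)$ coordinates, independent of the inertial parameters, with the following property. For all $\theta_1,\dots,\theta_N\in[-1,1]$, every entry $j$ and every $\zeta\in Z$, one coordinate of $x_k$ equals $\mu^8(R_\zeta\mathbf 1_{\{j\}})_k$ for all $k\le N$.*

*Proof* Put $\tilde m=R_{1-\mu/2}\mathbf 1$. The first coordinate of $y_k$ is $1-\frac\mu2(E\tilde m)_k\ge\frac12$. So the sequence $\mathbf 1$ is read by $\min\{1,2|y^{(1)}|\}$, and $\tilde m$ is $2\mu^{-2}$-readable by (16). Put $\delta=1/(100N)$. By (7), $\|\tilde m-m\|\le\delta$.

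For $\alpha\in\delta\mathbb Z$ with $|\alpha|\le N^2+1$, let $\chi_\alpha$ be the piecewise linear bump equal to $1$ on $[\alpha-\delta,\alpha+\delta]$ and to $0$ outside $(\alpha-2\delta,\alpha+2\delta)$. The sequence $\chi^\alpha_k=\chi_\alpha(\tilde m_k)$, $k\ge1$, is $\mu^{-3}$-readable. To make its reading function vanish at the origin, take the minimum with the function that reads $\mathbf 1$. Hence $u^\alpha=ER_{\mu/2}\chi^\alpha$ is $\mu^{-5}$-readable. By (7), it lies within $9\mu$ of $E\chi^\alpha$.

Let $H$ equal $0$ on $(-\infty,\frac18]$, equal $1$ on $[\frac14,\infty)$, and be linear in between. For each pair $\alpha,\alpha'$, the sequence

$$\phi^{\alpha,\alpha'}=H\big(\min\{u^\alpha,-u^{\alpha'}\}\big)$$

is $\mu^{-6}$-readable. For each pair and each $\zeta\in Z$, append the coordinate $\mu^8R_\zeta\phi^{\alpha,\alpha'}$. The resulting map has $O(N^7)$ coordinates and does not depend on the parameters.

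We claim that $\phi^{\alpha,\alpha'}$ is nonzero at no more than one index. If it is nonzero at $k$, then $(E\chi^\alpha)_k>0>(E\chi^{\alpha'})_k$. Since $1+\theta_k\ge0$, the second inequality forces $\theta_k>0$ and $\chi^{\alpha'}_{k-2}>0$. The first then forces $\chi^\alpha_{k-1}>0$. Thus

$$|m_{k-1}-\alpha|<3\delta,\qquad|m_{k-2}-\alpha'|<3\delta.$$

For two such indices $k,k'$, we get $|\tau_{k-1}-\tau_{k'-1}|\le6\delta+12N\delta<\frac12$. By (8), $k=k'$.

Finally, let $j$ be an entry. Choose $\alpha$ within $\delta$ of $\tilde m_{j-1}$ and $\alpha'$ within $\delta$ of $\tilde m_{j-2}$. Because $|d_{j-1}|\ge1$, we have $(E\chi^\alpha)_j=1+\theta_j$ and $(E\chi^{\alpha'})_j=-\theta_j\le-\frac12$. Therefore $\phi^{\alpha,\alpha'}=\mathbf 1_{\{j\}}$. □

**Theorem 4.8** *For all sufficiently large $N$ and all $Q\ge N$, there are a regular map $T$ on $\mathbb R^n$, with $n\le CN^7$, and a point $x_0\ne\bar x$ with the following property. For every $t\le N$ and all $\theta_1,\dots,\theta_t\in[-1,1]$, if Algorithm 1 satisfies*

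$$\max_{k\le t}\|x_k-\bar x\|\le Q\|x_0-\bar x\|,$$

*then*

$$\|x_t-y_t\|\ge\frac{c\,\|x_0-\bar x\|}{\sqrt N\log^2Q}.$$

*Proof* Take $\mu=N^{-8}$. Let $T_0$ be the direct sum of the cascade in Lemma 4.7 and the rotation in Proposition 4.5, the latter with $Q^{67}$ in place of $Q$. Then $T_0$ is firmly nonexpansive, $T_00=0$ and $\|x_0\|=\sqrt2$.

Consider a run of $T_0$ with $\max_{k\le t}\|x_k\|\le2Q\|x_0\|$, extending the parameters by zeros after $t$. For every entry $j$ and every $k$ with $j<k\le t$, Lemma 4.7 and (17) give

$$\max_{\mathbb D}|V_{jk}|\le8\sqrt2\,QN^{65}\le Q^{67}.$$

Proposition 4.5 now gives the required lower bound for $T_0$.

To obtain a regular map, take $T=\frac12\big(I+(1-\epsilon)(2T_0-I)\big)$. As $\epsilon\downarrow0$, its first $N$ iterates converge to those of $T_0$, uniformly over $[-1,1]^N$. A sufficiently small $\epsilon$ gives the theorem, with a smaller $c$. □

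The map in Theorem 4.8 does not depend on the parameters. They may therefore be chosen from the iterates, at random, or with full knowledge of the problem.

**Corollary 4.9** *For all $\sigma,C_1>0$, there are a regular map $T$ and a point $x_0$ for which no sequence in $[-1,1]$ achieves*

$$\|x_k-y_k\|\le C_1k^{-1/2-\sigma}\|x_0-\bar x\|,\quad\forall\,k\ge1.$$

*Proof* By (5), $\|x_k-x_{k-1}\|\le\|x_{k-1}-x_{k-2}\|+\|x_k-y_k\|$. The proposed bound therefore implies $\|x_k-\bar x\|\le(1+C_1N^2)\|x_0-\bar x\|$ for $k\le N$. Apply Theorem 4.8 with $t=N$ large and $Q=N^3$. □

### 4.3 Lower Bound for Prescribed Inertial Parameters

A sequence might let the iterates become very large and then bring them back. We now exclude this possibility for sequences fixed in advance. In this subsection,

$$\mu=\exp(-11\log^2N),\qquad M=\mu^{-15\log N}.$$

In the next two lemmas the parameters and $t\le N$ are fixed, and sequences are restricted to the indices $1,\dots,t$.

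For a nonempty set $J\subseteq\{1,\dots,t\}$, put

$$w=R_1\mathbf 1_J,\qquad P_k=w_{k-1},\qquad D_k=\theta_k(w_{k-1}-w_{k-2}).$$

Then $|D_k|\le N$ and $(Ew)_k=P_k+D_k$. If the forcing is switched off from step $k$ onward, the value at time $t$ can be computed either by (6) or from $w_{k-1}$ and $w_{k-2}$. This gives

$$\sum_{j\in J,\ j<k}b_j=P_k+b_kD_k.\tag{18}$$

Put $b^*=\max_{k\in J}|b_k|$ and $\nu=b^*N^{-6}$, and let $J^*=\{k\in J:|b_k|\ge\nu\}$. We call $k,k'$ *distinguishable* if $|P_k-P_{k'}|+|D_k-D_{k'}|\ge\nu$.

**Lemma 4.10** *If $b^*>0$ and $|\sum_{k\in J}b_k|\le\nu$, then one of the following holds.*

(i) *Two elements of $J^*$ are distinguishable.*

(ii) *The first element $k_1$ of $J^*$ is not the first element of $J$, satisfies $|b_{k_1}|\ge b^*/2$, and is distinguishable from every earlier element of $J$.*

*Proof* Suppose (i) fails. Write $J^*=\{k_1<\dots<k_p\}$, $c_r=b_{k_r}$, $P=P_{k_1}$ and $D=D_{k_1}$. By (18) and the hypothesis,

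$$c_1+\dots+c_{r-1}=P+c_rD+O(N\nu),\qquad c_1+\dots+c_p=O(N\nu).$$

Put $c_{p+1}=c_1$. Taking differences, we obtain

$$(1+D)c_r=Dc_{r+1}+O(b^*N^{-5}),\qquad1\le r\le p.$$

Comparing the largest absolute values on the two sides gives $|1+D|-|D|=O(N^{-5})$. Hence $D=-\frac12+O(N^{-5})$, and so $c_{r+1}=-c_r+O(b^*N^{-5})$. It follows that $|c_1|=b^*(1+O(N^{-4}))$. Since $P=-c_1D+O(N\nu)$, we have $|P|\ge b^*/3$.

The first element $k$ of $J$ has $P_k=0$, so it is not $k_1$. For every $k\in J$ with $k<k_1$, identity (18) gives $|P_k|\le2N\nu$. This proves (ii). □

**Lemma 4.11** *Suppose that a real sequence $u$ is $\mu^{-8}$-readable in a cascade with at most $N^8$ coordinates. Suppose also that $|u_{k-1}-u_{k-2}|\ge M$ at some exit $k$ for $t$. Then at most $N^2$ coordinates can be appended so that $\|x_t-y_t\|\ge1$.*

*Proof* For a closed interval $I$, let $\chi_I$ be the projection onto $I$ minus its value at zero. This function is $1$-Lipschitz and vanishes at zero.

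*Step 1: a starting set.* Changing the sign of $u$ if necessary, assume $M'=u_{k-1}-u_{k-2}\ge M$. Take $I=[u_{k-2},u_{k-1}]$ and $A=\max\chi_I\ge0$. The sequence $E\chi_I(u)$ is at least $A+M'/2$ at $k$. At every index $h$ with $\theta_h\le0$ it is at most $A$, being a convex combination of values of $\chi_I$.

By (7) and (16), the sequence $ER_{\mu/2}\chi_I(u)$ is $\mu^{-10}$-readable and lies within $9\mu M'$ of $E\chi_I(u)$. It has at most $N$ values, so it omits an open subinterval of $(A+0.1M',A+0.4M')$ of length $\mu M'$. Compose it with the function that rises linearly from $0$ to $1$ across this subinterval. We obtain a $(\mu^{-11}/M)$-readable set $J$ that contains $k$ and on which $\theta_h>0$. For this set, $b^*\ge1$.

*Step 2: separating two indices.* Let $J$ be a $\Lambda$-readable set on which $\theta_h>0$, and suppose $\nu\ge\exp(-10\log^2N)$. Let $h,h'\in J$ be distinguishable. We show that, with two more coordinates, $J$ splits into two $\Lambda\mu^{-5}$-readable sets, one containing $h$ and the other $h'$.

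There is a $1$-Lipschitz function $\chi$, with $\chi(0)=0$, such that

$$|(E\chi(w))_h-(E\chi(w))_{h'}|\ge\nu/3.$$

If $|P_h-P_{h'}|<\nu/3$, take the identity. Otherwise assume $P_h>P_{h'}$ and take $\chi=\chi_{[P_{h'},P_h]}$. Positivity of $\theta_h$ and $\theta_{h'}$ then gives $(E\chi(w))_h\ge\chi(P_h)$ and $(E\chi(w))_{h'}\le\chi(P_{h'})$.

By (16), the sequence $ER_{\mu/2}\chi(R_{1-\mu/2}\mathbf 1_J)$ is $\Lambda\mu^{-4}$-readable. By (7), it differs from $E\chi(w)$ by at most $27\mu N^4\le\nu/12$. Between its values at $h$ and $h'$, it therefore omits an open interval of length $\nu/(6N)\ge\mu$. Compose it with the increasing and the decreasing linear transitions between $0$ and $1$ across this interval. Take the minimum of each with the function that reads $J$. This gives the two sets.

*Step 3: iteration.* Start from the set in Step 1. As long as $|\sum_Jb_h|\le\nu$, apply Lemma 4.10, recomputing $b^*$ and $\nu$ for each new set.

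- In case (i), separate the two elements and keep the smaller part. The size of $J$ is at least halved, and $b^*$ decreases by a factor of at most $N^6$.
- In case (ii), separate $k_1$ from each earlier element of $J$, and intersect the parts that contain $k_1$. Taking the minimum of the reading functions does not increase their Lipschitz constant. Here $b^*$ decreases by a factor of at most $2$. The index $k_1$ is now first in both $J$ and $J^*$, so case (ii) cannot occur in the next round.

There are at most $\log_2N$ rounds of type (i), and at most $2\log_2N+1$ rounds altogether. Throughout,

$$\nu\ge\tfrac12N^{-6\log_2N-7}\ge\exp(-10\log^2N),$$

as Step 2 requires. Each round uses at most $2N$ coordinates and multiplies the reading constant by $\mu^{-5}$. The process therefore ends with a set $J$ that satisfies $|\sum_Jb_h|>\nu$ and is $\Lambda$-readable, where

$$\Lambda=\mu^{-16-10\log_2N}/M.$$

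By (6) and (7), the $\Lambda\mu^{-2}$-readable sequence $R_{1-\mu/2}\mathbf 1_J$ has modulus at least $\nu/2\ge\mu$ at time $t$. Hence $\|y_t\|\ge\mu^3/\Lambda$. By (15) and the choice of $M$,

$$\|x_t-y_t\|\ge\frac{\mu^4}{4\Lambda}\ge1.\qquad\square$$

We can now prove the main theorem.

**Theorem 4.12** *For all sufficiently large $N$ and all $\theta_1,\dots,\theta_N\in[-1,1]$, there are a regular map $T$ on $\mathbb R^n$, with $n\le CN^7$, and a point $x_0\ne\bar x$ such that Algorithm 1 satisfies*

$$\min_{1\le k\le N}\|x_k-y_k\|\ge\frac{c\,\|x_0-\bar x\|}{\sqrt N\log^6N}.$$

*For every $\beta>0$, this map is both the resolvent $J_\beta$ of a monotone equilibrium problem as in Lemma 3.2(i), and the map $P_\beta$ of one as in Lemma 3.2(ii).*

*Proof* Start with the cascade of Lemma 4.7. Call $t\le N$ *unstable* if $|V_{jk}(\zeta)|\ge2M$ for some entry $j$, some exit $k>j$ for $t$, and some $\zeta\in Z$.

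For an unstable $t$, the real or imaginary part of $R_\zeta\mathbf 1_{\{j\}}$ satisfies the hypotheses of Lemma 4.11. Apply that lemma to each unstable $t$ in turn. At most $N^3$ coordinates are added, and appending coordinates cannot decrease a residual. The resulting cascade has residual at least $1$ at every unstable time.

At every other time, (17) shows that the hypotheses of Lemma 4.4 hold with $Q=4NM$. Note that $\log Q\le C\log^3N$. Take the direct sum of the cascade with the rotation in Proposition 4.5 for this $Q$. Then $\|x_0\|=\sqrt2$, and every residual up to time $N$ is at least $c/(\sqrt N\log^6N)$.

Make the map regular as in the proof of Theorem 4.8, and apply Lemma 3.2. □

**Remark 4.13** Taking $\theta_k=0$ gives the upper bound $\|x_0-\bar x\|/\sqrt N$ for every firmly nonexpansive map with a fixed point. Hence, over prescribed sequences in $[-1,1]$, the best dimension-independent guarantee for the smallest residual is $N^{-1/2}$ up to a logarithmic factor.

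## 5 Acceleration for Affine Problems

We show that Theorem 4.12 cannot be proved with affine examples. The result below applies to $J_\beta$ when $K=\mathbb R^n$, $S\ne\emptyset$ and $f(x,y)=\langle Ax+q,y-x\rangle$, where the matrix $A$ is positive semidefinite but not necessarily symmetric. The doubling construction is modeled on the silver step sizes of Altschuler and Parrilo (2023).

**Theorem 5.1** *There are $\sigma>0$ and a sequence $\theta_k\in\{-\frac12,0,1\}$ with the following property. For every affine firmly nonexpansive map $T$ with a fixed point $\bar x$, and every $x_0$, Algorithm 1 satisfies*

$$\min_{1\le k\le N}\|x_k-y_k\|\le CN^{-1/2-\sigma}\|x_0-\bar x\|,\quad\forall\,N\ge1.$$

*Proof* Translate $\bar x$ to the origin. A finite word of parameters beginning with $0$ acts on the current iterate by a polynomial in $T$. Concatenating such words multiplies the polynomials. We write these polynomials as functions of $a=\kappa^2$, where $\zeta=1/(1+a)$.

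Let $\mathbf u_B$ be the word consisting of $0$, then $B-1$ ones, then $-\frac12$, and then $B-1$ ones. By (9), its polynomial is

$$q_B(a)=\tfrac34(1+a)^{-B}+\tfrac18\big[(1+\mathrm i\kappa)^{-2B}+(1-\mathrm i\kappa)^{-2B}\big].$$

Put $s=\log(1+\omega^2)$. We claim that there are constants $c_1,C_1>0$ such that, for all large $B$,

$$\log|q_B(\mathrm i\omega)|\le\begin{cases}-c_1B^4s,&\text{if }B^4s\le c_1,\\ C_1Bs^{1/4},&\text{for all real }\omega.\end{cases}\tag{19}$$

As $B\to\infty$, $q_B(u/B^2)$ converges locally uniformly to $\frac34+\frac14\cos(2\sqrt u)$. So the even holomorphic functions $q_B(u/B^2)q_B(-u/B^2)$, which equal $1$ at zero, converge to a function of the form $1+u^2/12+O(u^4)$. Evaluating at $u=\mathrm iB^2\omega$ gives the first bound.

For $a=\mathrm i\omega$, we have $|1\pm\mathrm i\kappa|^2\ge\max\{\frac12,1-\sqrt{2|\omega|}\}$. Thus $\log|q_B(\mathrm i\omega)|\le CB\min\{1,\sqrt{|\omega|}\}$, which gives the second bound.

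Let $\Psi(x)=\min\{x,\sqrt x\}$. Choose $\delta>0$ so small that

$$2\delta\le c_1,\qquad c_1\delta\le1,\qquad2-C_1(2\delta)^{1/4}\ge\sqrt3.$$

Let $\mathbf w_0$ consist of $2\Gamma_0$ zeros, where $\Gamma_0$ is a large integer. Define

$$\Gamma_r=(2+c_1\delta)^r\Gamma_0,\qquad B_r=\lceil(\delta\Gamma_r)^{1/4}\rceil,\qquad\mathbf w_{r+1}=\mathbf w_r\mathbf w_r\mathbf u_{B_r}.$$

We show by induction that the polynomial $p_r$ of $\mathbf w_r$ satisfies

$$\log|p_r(\mathrm i\omega)|\le-\Psi(\Gamma_rs).\tag{20}$$

For $r=0$, the left side is $-\Gamma_0s$. For the inductive step put $x=\Gamma_rs$, so that $\delta x\le B_r^4s\le2\delta x$. If $x\le1$, then (19) gives

$$\log|p_{r+1}(\mathrm i\omega)|\le-(2+c_1\delta)x.$$

If $x>1$, it gives

$$\log|p_{r+1}(\mathrm i\omega)|\le-2\sqrt x+C_1(2\delta x)^{1/4}\le-\sqrt{3x}.$$

Both bounds imply (20) for $r+1$.

The lengths of the words satisfy $n_{r+1}=2n_r+2B_r$, with $B_r=O(3^{r/4})$. Hence $n_r=O(2^r)$. Each $\mathbf w_r$ is a prefix of $\mathbf w_{r+1}$ and is followed there by $0$. The words thus define one infinite sequence, whose residual polynomial at step $n_r+1$ is $(1-\zeta)p_r$.

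On $\partial\mathbb D\setminus\{0\}$ we have $|1-\zeta|^2\le s$, so the modulus of this polynomial is at most

$$\sqrt s\,e^{-\Psi(\Gamma_rs)}\le\Gamma_r^{-1/2}.$$

Lemma 3.3(iii), applied to $2T-I$, bounds the residual at step $n_r+1$ by $\Gamma_r^{-1/2}\|x_0\|$. The theorem follows with $\sigma=\frac12\log_2(1+c_1\delta/2)$, after enlarging $C$ to cover small $N$. □

## 6 Conclusion

With a constant step size and one inertial parameter in $[-1,1]$, changes of sign improve the rate exponent of the proximal point algorithm on unconstrained affine monotone problems. On general monotone equilibrium problems, no prescribed sequence improves the dimension-independent worst-case residual by more than a logarithmic factor. The same holds for adaptive rules whose iterates remain polynomially bounded.

Our arguments do not cover variable step sizes, relaxation, or parameters outside $[-1,1]$. We also do not know whether the logarithmic factors can be removed, or whether the lower bounds hold in a fixed dimension.
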